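# How Many Blocks Must Be Solved Together in Sparse PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a block-diagonal covariance matrix $A$, Sparse Principal Component Analysis (Sparse PCA) splits into one small problem per block. This fact underlies the block-diagonalization framework of Del Pia, Zhou and Zhu. We ask what replaces it when $r$ orthogonal sparse components are optimized jointly: how many blocks must be solved together?

For exact solutions, the worst-case answer is $\Theta(r^2)$, and the problem is NP-hard even when the block size and the sparsity are absolute constants. If an error of $\delta\|A\|_\infty$ per component is allowed, then groups of $N(b,\delta)$ blocks suffice, where $b$ is the largest block size. This number does not depend on the dimension, the sparsity or $r$. Our main result is that it has **no computable upper bound**, already for one fixed value of $b$. The proof simulates a tiling problem with sparse orthogonal vectors and uses the undecidability of subgroup tests.

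## 1 Introduction

Sparse PCA looks for directions of large variance that involve at most $k$ of the $d$ features. It is NP-hard (Magdon-Ismail, 2017), so exact methods benefit greatly from any reduction in dimension.

Del Pia, Zhou and Zhu (2024) obtain such a reduction by thresholding. They replace the covariance matrix by a nearby block-diagonal matrix and run an existing solver on each block. Their Theorem 2 justifies the second step: on a block-diagonal matrix, some optimal component is supported in a single block. They leave the case of several components open.

Cheng and Hu (2026) prove that the same decomposition is exact when the components are chosen greedily, one after another. Greedy choice need not maximize the total explained variance, which is the objective of the joint problem studied by Cory-Wright and Pauphilet (2022) and by Del Pia and Zhou (2026). In the joint problem, blocks with zero covariance between them can still interact. Two components that are not orthogonal in one block can cancel their inner product in another. We measure how far this interaction reaches.

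**Our contributions.**

- Some optimal solution uses at most $r(r+1)/2$ blocks, and $\Omega(r^2)$ blocks may have to be solved together. Keeping every component in one block can require superpolynomially more nonzero entries.
- The joint problem is NP-hard for constant block size and constant sparsity.
- For an error of $\delta\|A\|_\infty$ per component, it suffices to solve groups of $N(b,\delta)$ blocks. For each fixed $b$ and $\delta$, this extends the block-diagonalization framework to any number of components, in polynomial time.
- For an absolute constant $b_0$, no computable function of $1/\delta$ bounds $N(b_0,\delta)$.

**Our techniques.** We build blocks whose sparse leading eigenvectors lie on a prescribed finite set of lines. A counting argument forces a nearly optimal solution to use almost every block in one of finitely many rigid ways. The blocks then behave like tiles, and orthogonality enforces the matching rules. These rules can force cycles of tiles to close, so they can express relations between permutations. The one deep external result we use is the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025). It is needed only for the last contribution.

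**Paper organization.** Section 2 defines the problem and gives a small example. Section 3 states the results, and Section 4 describes the reduction behind the hardness results. Section 5 discusses limitations. Further related work and all remaining proofs are in the appendix.

## 2 Problem setting and motivation

Given a symmetric positive semidefinite (PSD) matrix $A\in\mathbb R^{d\times d}$ and positive integers $k$ and $r\le d$, let

$$
\mathsf{OPT}(A,k,r):=\max\ \operatorname{tr}(X^\top AX)\quad\text{s.t.}\quad X\in\mathbb R^{d\times r},\ \ X^\top X=I_r,\ \ \|x\|_0\le k\ \text{ for every column } x \text{ of } X.
$$

This value is at most $\mathsf{PCA}(A,r)$, the sum of the $r$ largest eigenvalues of $A$.

**Definition 1 (local solutions).** Let $A=\operatorname{diag}(A_1,\dots,A_p)$. A feasible $X$ is *$N$-local* if the blocks can be partitioned into groups of at most $N$ blocks so that every column of $X$ is supported in one group. The best value of such a solution is $\mathsf{OPT}_N(A,k,r)$.

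Thus $\mathsf{OPT}_N$ is what one gets by grouping the blocks in the best way, distributing the components among the groups in the best way, and solving each group exactly. The theorem of Del Pia, Zhou and Zhu says that $\mathsf{OPT}_1=\mathsf{OPT}$ when $r=1$.

**Motivating example.** Let $\Pi$ be the orthogonal projector onto the plane $K=\{(x,x,y,y,z,z):x+y+z=0\}$. Take $A=\operatorname{diag}(\Pi,1)$, $k=5$ and $r=3$. The vectors

$$
(1,1,-1,-1,0,0,\sqrt2),\qquad(0,0,1,1,-1,-1,\sqrt2),\qquad(-1,-1,0,0,1,1,\sqrt2)
$$

are orthogonal and lie in the range of $A$, so $\mathsf{OPT}=3$. A $1$-local solution of value $3$ would contain a $5$-sparse orthonormal basis of $K$. But the $5$-sparse vectors of $K$ lie on three lines at angles of $60^\circ$. Hence $\mathsf{OPT}_1<\mathsf{OPT}$.

**Definition 2 (coupling number).** Let $N(b,\delta)$ be the least $N$ such that

$$
\mathsf{OPT}_N(A,k,r)\ge\mathsf{OPT}(A,k,r)-\delta r\|A\|_\infty
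$$

for every PSD block-diagonal $A$ with blocks of size at most $b$, and for all $k$ and $r$.

**Additional notation.** We write $\|A\|_\infty$ for the largest absolute entry, $\|A\|$ for the operator norm, and $\|A\|_F$ for the Frobenius norm. The direct sum of $n$ copies of $A$ is $A^{\oplus n}$. The intrinsic dimension $\operatorname{int\,dim}(A,\epsilon)$ of Del Pia, Zhou and Zhu equals the size of the largest connected component of the graph with edges $\{ij:|A_{ij}|>\epsilon\}$. Since a $k$-sparse unit vector has $\ell_1$-norm at most $\sqrt k$, every feasible $X$ and every matrix $E$ satisfy

$$
|\operatorname{tr}(X^\top EX)|\le rk\|E\|_\infty.\tag{1}
$$

## 3 Our results

### 3.1 Exact solutions

Part (i) of our first theorem gives the single-block theorem when $r=1$. Part (ii) shows that its order of growth is optimal.

**Theorem 1.**

(i) *For every block-diagonal $A$, some optimal solution is nonzero in at most $r(r+1)/2$ blocks.*

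(ii) *For every $n\ge1$ and $r=3n+1$, there are a PSD block-diagonal $A$ and an integer $k$ such that $\mathsf{OPT}_{n^2}(A,k,r)<\mathsf{OPT}(A,k,r)$.*

A moderate increase in $k$ does not restore the single-block theorem.

**Proposition 1.** *Let $b\ge2$ be a power of two, and let $A$ consist of the block $I_b-\mathbf 1\mathbf 1^\top/b$ and $b^2-b+1$ scalar blocks equal to $1$. For $r=b^2$, the value $\mathsf{PCA}(A,r)$ is attained with $k=(1+\log_2b)^2+2$. A $1$-local solution can attain it only if $k>\sqrt b$.*

The interaction between blocks is also a source of hardness in itself.

**Theorem 2.** *There are constants $b_1,k_1$ for which it is NP-hard to decide whether $\mathsf{OPT}(A,k_1,r)=\mathsf{PCA}(A,r)$. This holds for rational block-diagonal matrices $A$ with blocks of size at most $b_1$ and eigenvalues in $\{0,1,2\}$.*

**Remark 1.** For one component, the block-diagonalization framework is exact on block-diagonal inputs and takes $\mathcal O(d^2)$ operations when the block size is constant. Unless $\mathrm P=\mathrm{NP}$, no exact extension to the joint problem has runtime $g(k,b)\operatorname{poly}(d)$, for any function $g$.

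### 3.2 Approximation guarantees

Any positive error removes the dependence on $r$.

**Theorem 3.** *The coupling number $N(b,\delta)$ is finite for all $b$ and all $\delta>0$.*

**Corollary 1.** *For each fixed $b$ and $\delta>0$, there is a polynomial-time algorithm with the following guarantee. Given a rational PSD matrix $A$, integers $k,r$ and a rational $\epsilon\ge0$ with $\operatorname{int\,dim}(A,\epsilon)\le b$, it returns a feasible $X$ such that*

$$
\operatorname{tr}(X^\top AX)\ge\mathsf{OPT}(A,k,r)-r\,(2k\epsilon+\delta\|A\|_\infty).
$$

The algorithm thresholds $A$, rounds the blocks, and combines stored solutions for groups of bounded size. Its proof uses compactness and does not say how large the groups must be. Our main theorem shows that no proof can supply a computable bound.

**Theorem 4.** *There are constants $b_0,k_0$ with the following properties.*

(i) *No computable function $f:\mathbb N\to\mathbb N$ satisfies $N(b_0,1/t)\le f(t)$ for all $t\ge1$.*

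(ii) *Given $r$ and a rational PSD block-diagonal $A$ with blocks of size at most $b_0$, it is undecidable whether*

$$
\sup_{n\ge1}\ \tfrac1n\,\mathsf{OPT}(A^{\oplus n},k_0,nr)=\mathsf{PCA}(A,r).
$$

**Remark 2.** Every single instance of Sparse PCA is decidable. Part (i) is a statement about the structure of near-optimal solutions, and it needs no complexity assumption. For example, suppose that a method solves groups whose size is a tower of exponentials of height $1/\delta$. For some $\delta$ it misses the accuracy $\delta$, even with an exact solver and the best possible grouping.

## 4 Our approach

Theorems 2 and 4 come from one reduction, which starts from the following tiling problem.

**Definition 3 (puzzles).** An *$(\ell,s)$-puzzle* $\mathcal P$ has the same number of *tiles* on each of the *levels* $1,\dots,\ell$. Every tile has four *corners* and a list of $s$ *options*, with repetitions allowed. An option gives each corner a positive integer *label*. It also makes a set of *demands* $(j',I)$, where $j'$ is another level and $I$ is a set of two corners.

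An *assembly* chooses one option per tile. For each corner $i$, it also partitions the tiles into *junctions*, each containing one tile from every level. Tiles in the same junction *meet at corner $i$*. Two tiles *clash* if either of the following holds:

- they meet at a corner where their labels differ;
- one demands $(j',I)$, the other has level $j'$, and they meet at exactly one corner of $I$.

Let $\operatorname{def}(\mathcal P)$ be the least number of clashing pairs in an assembly. Let $n\mathcal P$ be the puzzle with $n$ copies of every tile.

Sparse PCA simulates puzzles, and it does so robustly.

**Proposition 2.** *For all $\ell\ge2$ and $s\ge1$ there are integers $b,k$ with the following property. From an $(\ell,s)$-puzzle $\mathcal P$ one can compute an integer $r$ and a rational symmetric block-diagonal matrix $A$, with blocks of size at most $b$ and eigenvalues in $\{0,1,2\}$. The time is polynomial in the number of tiles and the largest label. The gaps*

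$$
L_n:=n\,\mathsf{PCA}(A,r)-\mathsf{OPT}(A^{\oplus n},k,nr)\ge0
$$

*satisfy:*

(i) *if $\operatorname{def}(n\mathcal P)=0$, then $L_n=0$;*

(ii) *$\operatorname{def}(n\mathcal P)\le C L_n$ for all $n$, where $C$ depends only on $\mathcal P$.*

Puzzles with fixed parameters in turn encode the halting problem.

**Proposition 3.** *From a Turing machine $\mathcal M$ one can compute a $(256,512)$-puzzle $\mathcal P$ such that:*

(i) *if $\mathcal M$ halts, then $\operatorname{def}(n\mathcal P)=0$ for some $n\ge1$;*

(ii) *if $\mathcal M$ does not halt, then $\inf_n\operatorname{def}(n\mathcal P)/n>0$.*

**Remark 3.** Labels are stored as angles, so a block of constant size can carry any label. This is why the block size in Theorem 4 does not depend on the machine.

## 5 Discussion

The single-block theorem has an exact analogue for $r$ components, with $\Theta(r^2)$ blocks. It also has an approximate analogue that is independent of $r$, but the number of blocks in that analogue has no computable bound.

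These are worst-case results. The constants $b_0$ and $b_1$ are large, and the gaps in our hard instances can be tiny, so block-by-block methods may still do well on data. We do not determine the least possible $b_0$. We also leave open whether $\mathsf{OPT}_1\ge c\cdot\mathsf{OPT}$ always holds for some absolute constant $c>0$.

## A Additional related work

Asteris et al. (2015) and Del Pia (2023) study components with disjoint supports. In that model each component can be restricted to its best block, so blocks do not interact. For overlapping supports, Del Pia and Zhou (2026) prove weak NP-hardness at rank two with two components. They also give an FPTAS when the rank and the number of components are fixed. Their hard instances have growing sparsity. Ours have constant sparsity and block size, with growing $r$. We know of no earlier study of how many blocks interact in the joint problem.

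The closest analogues of Theorems 3 and 4 are in graph limit theory. Alon observed, by compactness, that the local statistics of any bounded-degree graph are approximated by those of a graph of bounded size (see Lovász, 2009, Section 5.5). Our proof of Theorem 3 adapts this argument. Lyons, Terlov and Vidnyánszky (2025) show that Alon's bound cannot be made computable. They rely on the same undecidability theorem as we do, which builds on Ji et al. (2020). Our task is to realize the required combinatorial constraints using only sparsity, orthogonality and a block-diagonal objective of fixed block size.

Several smaller ingredients are classical. The proof of Theorem 1(i) is the Carathéodory argument that Davies (1978) used for quantum measurements. Completing a tight frame to an orthonormal system with extra coordinates is Naimark's dilation. Property (R) below concerns rescalings of frames, as studied by Kutyniok et al. (2013). Haar bases were used for sparse orthogonal matrices by Cheon and Shader (2000).

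## B Deferred proofs

### B.1 Blocks with prescribed sparse directions

**Lemma 1.** *Let $f_1,\dots,f_h\in\mathbb R^m$ be nonzero and pairwise non-parallel, with $h\ge2$. Let $t,c_1,\dots,c_h\ge0$ be integers. There are integers $b$ and $w>t$, depending only on $m,h,t$ and the $c_a$, and a matrix $\Phi\in\mathbb R^{b\times m}$ with $\Phi^\top\Phi=I$, such that*

$$
\|\Phi f_a\|_0=w-c_a\ \text{ for all }a,\qquad \|\Phi y\|_0>w+t\ \text{ for all }y\notin\textstyle\bigcup_a\mathbb Rf_a.
$$

*If the $f_a$ are rational, then $\Phi$ can be taken rational. For fixed $m,h,t,c_a$, it can be computed in time polynomial in the largest absolute value of a numerator or denominator of the $f_a$.*

*Proof.* Put $M=t+4m+mh+1$. For each $a$, choose $M+c_a$ vectors in $f_a^\perp$ such that any $m-1$ of them are independent and none is orthogonal to another $f_{a'}$. Use all these vectors as the rows of $\Phi_0$, scaled so that $\|\Phi_0\|<1$.

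Write $I-\Phi_0^\top\Phi_0=\Psi^\top\Psi$, where $\Psi$ has $4m$ rows. Over $\mathbb Q$, this follows from an $LDL^\top$ factorization and Lagrange's four-square theorem.

Each $v=\Psi f_a$ is nonzero, so each coordinate of $\|z\|^2v-2(z^\top v)z$ is a nonzero polynomial in $z$. After multiplying $\Psi$ on the left by a suitable reflection $I-2zz^\top/\|z\|^2$, we may therefore assume that no $\Psi f_a$ has a zero entry.

Stack $\Phi_0$ and $\Psi$ to get $\Phi$. Let $b$ be its number of rows, and put $w=b-M>t$. The vector $\Phi f_a$ has exactly $M+c_a$ zeros. If $y$ is on none of the lines, then $\Phi y$ has at most $h(m-2)+4m<M-t$ zeros.

Each generic choice above avoids the zeros of a nonzero polynomial of bounded degree in boundedly many variables. It can thus be made from a bounded integer grid. All numerators and denominators stay polynomially bounded, and the four squares can be found by exhaustive search. ∎

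### B.2 Proofs in Section 3.1

**Proof of Theorem 1(i).** Let $X$ be optimal, and let $X_i$ be its nonzero row blocks. Consider the linear program

$$
\max\ \sum_i\mu_i\operatorname{tr}(X_i^\top A_iX_i)\quad\text{s.t.}\quad\sum_i\mu_iX_i^\top X_i=I_r,\quad\mu\ge0.
$$

The point $\mu=\mathbf 1$ is feasible, and taking traces shows that the feasible set is bounded. There are $r(r+1)/2$ equations, so an optimal vertex has at most that many nonzero entries. The row blocks $\sqrt{\mu_i}X_i$ form the required solution. ∎

**Proof of Theorem 1(ii).** Let $Z_0$ have rows indexed by $\mathbb Z_n^2$ and columns indexed by $[3]\times\mathbb Z_n$. Row $(x,y)$ is nonzero exactly in the columns $(1,x)$, $(2,y)$ and $(3,x+y)$. Choose these $3n^2$ entries algebraically independent over $\mathbb Q$, and so small that $Z=[\,Z_0,\,-Z_0\mathbf 1\,]$ has norm less than $1$.

Put $P=(I_r-Z^\top Z)^{1/2}$ and $u=\mathbf 1/\sqrt r$. Then $P$ is invertible and $Pu=u$. Apply Lemma 1 to the columns of $P$, with $t=n$, $c_r=n^2-n$ and all other $c_a=0$. Set $k=w+n$ and

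$$
A=\operatorname{diag}\big(\Phi(I+uu^\top)\Phi^\top,\,1,\dots,1\big),
$$

with $n^2$ scalar blocks.

The matrix $A$ is the projector onto its range plus the projector onto the unit vector $(\Phi u,0)$. Hence every feasible $X$ has value at most $r+1$. Equality holds exactly when the column space of $X$ lies in the range of $A$ and contains $(\Phi u,0)$. The matrix $\binom{\Phi P}{Z}$ is feasible and attains this value.

Every optimal solution therefore has the form $\binom{\Phi Y}{Z'}$ with $YY^\top u=u$. By Lemma 1, each column of $Y$ is a multiple of a column of $P$. So $YY^\top=PDP$, where $D$ is diagonal and $D_{aa}$ is the sum of the squared multipliers of column $a$. The equation $PDPu=u$ gives $D=I$. Since $Y$ has only $r$ columns, each column of $P$ is used once, up to sign.

After permuting and negating columns, we have $Y=P$. The first $3n$ columns $Z_0'$ of $Z'$ then have at most $n$ nonzero entries each, and $Z_0'^\top Z_0'=Z_0^\top Z_0$.

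Two columns of $Z_0$ share at most one nonzero row. Hence, if a row has entries $\alpha,\beta,\gamma$, then $\alpha\beta$, $\alpha\gamma$ and $\beta\gamma$ are entries of $Z_0^\top Z_0$. These products determine $\alpha^2,\beta^2,\gamma^2$ rationally. So the entries of $Z_0^\top Z_0$ generate a field of transcendence degree $3n^2$. It follows that $Z_0'$ has exactly $3n^2$ nonzero entries and that they are algebraically independent.

The $n$ columns $(1,x)$ of $Z_0'$ are pairwise orthogonal. By algebraic independence, their supports are disjoint, so together they use all $n^2$ scalar blocks. Every component also uses the first block. Thus all $n^2+1$ blocks must lie in one group. ∎

**Proof of Proposition 1.** Let $h_0=\mathbf 1/\sqrt b,h_1,\dots,h_{b-1}$ be the orthonormal Haar basis. Each coordinate lies in the support of $\log_2b$ of the vectors $h_1,\dots,h_{b-1}$.

Let the first $b$ rows of $X$ be $(e_i\otimes h_0-h_0\otimes e_i)/\sqrt2$, for the standard basis vectors $e_i$. Let its other rows be

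$$
h_0\otimes h_0,\qquad(h_i\otimes h_0+h_0\otimes h_i)/\sqrt2,\qquad h_i\otimes h_j\qquad(i,j\ge1).
$$

Then $XX^\top=A$, which is a projector of rank $b^2$. Since $X$ has $b^2$ columns, $X^\top X=I$. Each column has at most $2+(1+\log_2b)^2$ nonzero entries.

A $1$-local solution of value $b^2$ contains $b-1$ vectors with $\sum xx^\top=I-\mathbf 1\mathbf 1^\top/b$. Their supports must cover all pairs of coordinates. Hence $(b-1)k(k-1)\ge b(b-1)$. ∎

**Proof of Theorem 2.** Three-dimensional matching is NP-complete even when each element lies in at most three triples (Garey and Johnson, 1979, problem SP1). Let the triples lie in $[n]^3$, and assume that every element occurs in some triple.

We build a $(2,3)$-puzzle without demands. On level $1$, tile $z\in[n]$ has labels $(z,z,1,1)$. On level $2$, tile $z$ has an option with labels $(x,y,1,1)$ for each triple $(x,y,z)$. An assembly without clashes exists exactly when there is a perfect matching. By Proposition 2, this happens exactly when $L_1=0$. ∎

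### B.3 Proofs in Section 3.2

**Proof of Theorem 3.** Assume $\|A\|_\infty=1$ and $\delta\le1$. If $k\ge b$, eigenvectors of the blocks form a $1$-local optimum. It therefore suffices to treat each fixed $k\le b$.

Round the entries of $A$ toward zero to multiples of $\delta/(4b)$. By (1), this changes the value of any solution by at most $\delta r/4$. The blocks now come from a finite list of $T$ symmetric *types*, each of operator norm at most $b$. It remains to find a local solution with loss at most $\delta r/2$ for the rounded matrix.

Consider all feasible solutions for all direct sums of these types. If a solution has $r$ columns, has value $v$, and uses $n_\tau$ blocks of type $\tau$, call

$$
\big((n_\tau/r)_\tau,\ v/r\big)\in[-b,b]^{T+1}
$$

its *profile*. Put $\theta=\delta/(12b)$ and $\eta=\theta^2/(4bT)$. The profiles form a bounded set. So we can fix finitely many solutions, called *templates*, such that every profile is within $\eta$ of a template's profile in each coordinate. Let $R$ be the largest number of columns of a template. We show that $N=\lceil bR/\eta\rceil$ works.

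Take an optimal solution, discard the blocks it does not use, and let $d$ be the remaining dimension. If $r\le R/\eta$, the solution uses at most $N$ blocks. If $d\le(1+\theta)r$, every feasible solution on these blocks has value within $b(d-r)$ of the trace. Then any $r$ coordinate vectors lose at most $2b\theta r$.

Otherwise, choose a template whose profile is within $\eta$ of ours, say with $r_0$ columns. Take $\lfloor(1-\theta)r/r_0\rfloor$ copies of it, to be placed on disjoint sets of blocks. Together they have $r'$ columns, where

$$
(1-\theta-\eta)r\le r'\le(1-\theta)r.
$$

The copies request at most $(1-\theta)n_\tau+\eta r$ blocks of type $\tau$. So all but $T\eta r$ requests can be served with the correct type. Serve each remaining request with coordinates taken from at most $b$ unused blocks, of total size less than $2b$. The number of coordinates in blocks that remain unused is at least

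$$
\theta d-3bT\eta r\ \ge\ (\theta+\eta)r\ \ge\ r-r'.
$$

Hence we never run out of blocks, and we can add $r-r'$ coordinate vectors. The result is feasible and $b^2R$-local, and $b^2R\le N$.

With the correct types, the copies would have total value at least

$$
r'(v/r-\eta)\ \ge\ v-b(\theta+\eta)r-\eta r.
$$

Each substituted block costs at most $2b^2$, because the entries of $XX^\top$ lie in $[-1,1]$. Each added coordinate vector has value at least $-1$. The total loss is at most $6b\theta r=\delta r/2$. ∎

**Proof of Corollary 1.** We may assume that $\delta\le1$ is rational. Let $\widetilde A$ keep the entries of $A$ inside the components of the threshold graph and be zero elsewhere. By (1), optimizing over $\widetilde A$ instead of $A$ costs at most $2rk\epsilon$. For $\widetilde A$, we may replace $k$ by $\min(k,b)$.

Normalize and round $\widetilde A$ as in the preceding proof. That proof shows that a best $N$-local solution for the rounded matrix loses at most $\delta r\|A\|_\infty$ on $\widetilde A$.

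There are finitely many choices of a multiset of at most $N$ types, a number of components, and a sparsity at most $b$. The algorithm stores an optimal solution, with algebraic entries, for each choice. It enumerates the $d^{\mathcal O(1)}$ ways of using these solutions with multiplicities, and returns the best one that fits the input. ∎

**Proof of Theorem 4.** Let $b_0,k_0$ be the constants of Proposition 2 for $(\ell,s)=(256,512)$. Propositions 3 and 2 turn a machine $\mathcal M$ into a pair $(A,r)$. Put

$$
\rho=\sup_n\tfrac1n\mathsf{OPT}(A^{\oplus n},k_0,nr),\qquad\rho_N=\sup_n\tfrac1n\mathsf{OPT}_N(A^{\oplus n},k_0,nr).
$$

Then $\rho=\mathsf{PCA}(A,r)$ if $\mathcal M$ halts, and $\rho<\mathsf{PCA}(A,r)$ otherwise. This proves (ii).

Next, we show that $\rho_N$ can be computed exactly. A *pattern* $g$ consists of a nonempty multiset of at most $N$ blocks of $A$ and a number $r_g\ge0$ of components, at most the total size of these blocks. Let $n_{g,i}$ be the multiplicity of block $i$. The optimal value $v_g$ of the pattern is an algebraic number, computable by quantifier elimination. We claim that

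$$
\rho_N=\max\Big\{\sum_gy_gv_g:\ y\ge0,\ \ \sum_gy_gr_g=r,\ \ \sum_gy_gn_{g,i}=1\text{ for all }i\Big\}.
$$

An $N$-local solution for $A^{\oplus n}$ gives a feasible $y$, by counting its groups and dividing by $n$. Conversely, the feasible set is a rational polytope, so it has a rational optimal vertex. Clearing denominators gives an $N$-local solution for some $n$. This proves the claim.

Suppose that $N(b_0,1/t)\le f(t)$ for a computable $f$. Since $\|A\|_\infty\le2$,

$$
\rho_{f(t)}\le\rho\le\rho_{f(t)}+2r/t.
$$

Hence $\mathcal M$ runs forever exactly when $\rho_{f(t)}+2r/t<\mathsf{PCA}(A,r)$ for some $t$. Searching for such a $t$ while simulating $\mathcal M$ would decide the halting problem. This proves (i). ∎

### B.4 Proofs in Section 4

#### B.4.1 Rigid frames

Fix $\ell$ and $s$, and identify the four corners with $\mathbb F_2^2$.

**Lemma 2.** *There exist an integer $q$, a partition $[q]=H_0\cup\dots\cup H_\ell$ into parts of size at least $20\ell^2$, signs $\sigma_o(x,\xi)\in\{\pm1\}$, and a rational orthonormal basis $(u_{i,x})_{x\in[q]}$ of $\mathbb R^q$ for each corner $i$, with the following two properties. For $j\in[\ell]$ and $o\in[s]$, define the matrix*

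$$
R_{j,o}\big[(x,\xi),(i,a)\big]=\tfrac12\,\sigma_o(x,\xi)\,(-1)^{\xi\cdot i}\,u_{i,x}(a),\qquad(x,\xi)\in H_j\times\mathbb F_2^2,\quad(i,a)\in\mathbb F_2^2\times[q].
$$

(R) *If $D_1,\dots,D_s$ and $\sum_oR_{j,o}D_oR_{j,o}^\top$ are all diagonal, then each $D_o$ is a multiple of the identity.*

(A) *If $x\ne x'$, $\Pi\in\{0,\pm1\}^{q\times q}$ is nonzero, and $u_{i',x'}^\top\Pi u_{i,x}=0$, then $i=i'$ and $\Pi=\pm I$.*

*Proof.* Let $q=4^e$ and identify $[q]$ with $\mathbb F_2^{2e}$. Put each $x$ in a uniformly random part, and choose all signs uniformly and independently.

Fix a level $j$, a nonzero $g\in\mathbb F_2^{2e}\times\mathbb F_2^2$, and $\tau\in\{\pm1\}^s$. We want $h,h'\in H_j\times\mathbb F_2^2$ such that

$$
h+h'=g\qquad\text{and}\qquad\sigma_o(h)\sigma_o(h')=\tau_o\ \text{ for all }o.\tag{2}
$$

There are $q/2$ pairs with sum $g$ such that no $x$ occurs in two different pairs. They succeed independently, each with probability at least $(\ell+1)^{-2}2^{-s}$. There are fewer than $4q\ell2^s$ triples $(j,g,\tau)$. For large $q$, a union bound gives an outcome in which (2) is always solvable and all parts are large enough. Fix such an outcome.

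First take all four bases to be the Walsh basis $u_{i,x}(a)=(-1)^{x\cdot a}/\sqrt q$, which has determinant $1$. The $(h,h')$ entry of the sum in (R) is then

$$
\frac1{4q}\sum_o\sigma_o(h)\sigma_o(h')\,\widehat D_o(h+h'),
$$

where $\widehat D_o$ is the Fourier transform of the diagonal of $D_o$. If the off-diagonal entries vanish, then (2) gives $\sum_o\tau_o\widehat D_o(g)=0$ for all $\tau$ and all $g\ne0$. So $\widehat D_o(g)=0$ for $g\neq0$, and (R) holds.

Now let the four bases vary over $SO(q)^4$. We always have $R_{j,o}R_{j,o}^\top=I$. So (R) says that a linear map, from tuples of traceless diagonal matrices to off-diagonal entries, is injective. The sum of squares of its maximal minors is a polynomial in the bases, and we have shown that it is not identically zero.

Property (A) asks that finitely many polynomials $u_{i',x'}^\top\Pi u_{i,x}$ be nonzero. None of them is identically zero. Indeed, if $i\ne i'$, the two vectors range over all pairs of unit vectors. If $i=i'$, they range over all orthonormal pairs. Identical vanishing would then make every vector an eigenvector of $\Pi$, which forces $\Pi=\pm I$.

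The manifold $SO(q)^4$ is connected and real analytic, so the product of all these polynomials is nonzero on a nonempty open set. Rational points are dense, by the Cayley transform. ∎

#### B.4.2 Proof of Proposition 2

**Step 1: a matrix for each option.** Let $e_{i,x}\in\mathbb R^{4q}$ equal $u_{i,x}$ on the $q$ coordinates of corner $i$ and zero elsewhere. These vectors are orthonormal. The row space of $R_{j,o}$ is spanned by those with $x\in H_j$.

A *channel* is a triple $(j,j',I)$, where $j\ne j'$ are levels and $I$ is a set of one or two corners. There are $10\ell(\ell-1)$ channels. Give each channel its own two indices $x,y\in H_0$. It contributes one row to every option on level $j$ or $j'$, as follows.

- Suppose $I=\{i\}$ and the option has label $z$ at corner $i$. Define $\theta_z\in(0,\pi/2]$ by $(\cos\theta_z,\sin\theta_z)=(z^2-1,2z)/(z^2+1)$. On level $j$, the row is $\cos\theta_z\,e_{i,x}+\sin\theta_z\,e_{i,y}$. On level $j'$, it is $-\sin\theta_z\,e_{i,x}+\cos\theta_z\,e_{i,y}$.
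- Suppose $I=\{i,i'\}$, in a fixed order. On level $j'$, the row is $\frac45e_{i,x}-\frac35e_{i',x}$. On level $j$, it is $\frac35e_{i,x}+\frac45e_{i',x}$ if the option demands $(j',I)$, and $\frac35e_{i,y}+\frac45e_{i',y}$ otherwise.

For option $o$ of a tile $\beta$ on level $j$, append these rows to $R_{j,o}$. The result $F_{\beta,o}$ has $4q$ columns and $m_j=4|H_j|+20(\ell-1)$ orthonormal rows. Note that $\sum_jm_j\le4q$. Write $F^i$ for the $q$ columns of $F$ at corner $i$.

Take two tiles on different levels, with chosen matrices $F$ and $G$, that meet exactly at the corners in $J$. Then

$$
\text{no clash}\ \Rightarrow\ \sum_{i\in J}F^i(G^i)^\top=0,\qquad\quad\text{clash}\ \Rightarrow\ \sum_{i\in J}\pm F^i(G^i)^\top\ne0\ \text{ for all signs}.\tag{3}
$$

Indeed, only two rows from the same channel can contribute. A one-corner channel contributes $\sin(\theta_z-\theta_{z'})$ at its corner, which vanishes exactly when the labels agree. A two-corner channel contributes $12/25$ and $-12/25$ at its two corners if the demand is made, and zero otherwise.

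**Step 2: the instance.** For a fixed tile $\beta$, the $4qs$ columns of $F_{\beta,1},\dots,F_{\beta,s}$ are nonzero and pairwise non-parallel. Otherwise (R) would fail for matrices $D_o$ with one or two nonzero entries in total.

Put $t_\ell=4q\ell$. For $j=\ell,\dots,1$ in turn, apply Lemma 1 to these columns for each tile $\beta$ on level $j$, with $t=t_j$ and all $c_a=0$. This gives matrices $\Phi_\beta$ and a common value $w_j>t_j$. Then put $t_{j-1}=w_j+t_j$. Finally, set

$$
k=t_0=w_1+\dots+w_\ell+4q\ell.
$$

Let $r$ be $4q$ times the number of tiles per level. The matrix $A$ has one block $2\Phi_\beta\Phi_\beta^\top$ for each tile, and $r$ scalar blocks equal to $1$. The block sizes and $k$ depend only on $(\ell,s)$, and Lemma 1 gives the time bound. The instance built from $n\mathcal P$ is $(A^{\oplus n},k,nr)$.

For a feasible solution $X$ of this instance, let $X_\beta$ be its rows in the block of tile $\beta$. Put $Y_\beta=\Phi_\beta^\top X_\beta$, and stack the $Y_\beta$ into a matrix $Y$. Then $YY^\top\preceq I$. For $\beta$ on level $j$, define

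$$
\lambda_\beta=\big(m_j-\|Y_\beta\|_F^2\big)+\|X_\beta-\Phi_\beta Y_\beta\|_F^2.
$$

Both terms are nonnegative. The value of $X$ is $nr+\sum_\beta\big(2\|Y_\beta\|_F^2-\|X_\beta\|_F^2\big)$. Since $\sum_jm_j\le4q$, the bound $n\,\mathsf{PCA}(A,r)$ equals $nr$ plus the number of rows of $Y$. Subtracting gives

$$
n\,\mathsf{PCA}(A,r)-\operatorname{tr}(X^\top A^{\oplus n}X)=\sum_\beta\lambda_\beta.\tag{4}
$$

**Step 3: proof of (i).** Take an assembly of $n\mathcal P$ without clashes. Give each junction its own $q$ columns, which uses all $nr$ columns. If tile $\beta$ has option $o$, let $Y_\beta$ equal $F^i_{\beta,o}$ on the columns of its junction at corner $i$, and zero elsewhere.

Tiles on the same level use disjoint columns. Together with (3), this gives $YY^\top=I$, so $I-Y^\top Y$ is a projector. Put $X_\beta=\Phi_\beta Y_\beta$, and put $I-Y^\top Y$ in the $nr$ scalar rows. Then $X^\top X=I$.

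Each column belongs to one tile per level. It therefore has $w_j$ nonzero entries on level $j$, and at most $4q\ell$ in the scalar rows. So $X$ is feasible, and every $\lambda_\beta$ is zero.

**Step 4: a block with small loss is rigid.** For the rest of the proof, let $X$ be optimal and write $L=L_n$. All constants may depend on $\mathcal P$, but not on $n$.

A *placement* of $\beta$ is a matrix obtained from some $F_{\beta,o}$ by negating columns, permuting columns, and inserting zero columns. The product of one placement with the transpose of another takes only finitely many values. Fix $\eta\in(0,1)$ so that every nonzero such product has norm greater than $3\eta$.

For $\beta$ on level $j$, call a column *heavy in $\beta$* if it has at least $w_j$ nonzero entries in $X_\beta$.

*Claim.* There is a constant $\gamma\in(0,\eta]$ with the following property. Suppose that $\lambda_\beta\le\gamma$, that every column of $X_\beta$ has at most $w_j+t_j$ nonzero entries, and that at most $4q$ columns are heavy in $\beta$. Then exactly $4q$ columns are heavy in $\beta$, and $\|Y_\beta-\widehat Y_\beta\|_F\le\eta$ for a placement $\widehat Y_\beta$ on these columns.

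To prove the claim, let $S$ be a set of at most $w_j+t_j$ coordinates of the block. By Lemma 1, the subspace $\mathbb R^S\cap\operatorname{range}\Phi_\beta$ lies in a finite union of prescribed lines. So it is zero or one of these lines, and it is zero if $|S|<w_j$.

On $\mathbb R^S$, the distance to this subspace and the distance to $\operatorname{range}\Phi_\beta$ are seminorms with the same kernel. They are therefore equivalent. There are finitely many sets $S$, so we can round the columns one by one to get a matrix $Y'$ with

$$
\|Y_\beta-Y'\|_F=\mathcal O(\sqrt{\lambda_\beta}).
$$

Every column of $Y'$ is a multiple of a column of some $F_{\beta,o}$, and only heavy columns can be nonzero. Moreover, $I-Y_\beta Y_\beta^\top$ is PSD with trace at most $\lambda_\beta$. Hence $\|I-Y'Y'^\top\|=\mathcal O(\sqrt{\lambda_\beta})$.

Keep the heavy columns of $Y'$ and pad with zero columns to width $4q$. The resulting matrices are bounded. Any limit $W$ of them as $\lambda_\beta\to0$ satisfies

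$$
I=WW^\top=\sum_oF_{\beta,o}D_oF_{\beta,o}^\top,
$$

where the diagonal matrices $D_o$ have at most $4q$ nonzero entries in total. By (R), each $D_o$ is a multiple of the identity. So one of them equals $I$ and the others vanish. Thus $W$ consists of the columns of a single $F_{\beta,o}$, each appearing once up to sign. In particular, it has no zero column. The claim follows by compactness.

**Step 5: almost all blocks are rigid.** Call a column *$j$-regular* if it is heavy in some tile on each of the levels $1,\dots,j$. Every column is $0$-regular. We show by induction that all but $\mathcal O(L)$ columns are $j$-regular.

A $(j-1)$-regular column has at most $k-w_1-\dots-w_{j-1}=w_j+t_j$ nonzero entries on level $j$. Since $t_j<w_j$, it is heavy in at most one tile of that level.

Call a tile $\beta$ on level $j$ *clean* if $\lambda_\beta\le\gamma$ and every column that is nonzero in $X_\beta$ is $(j-1)$-regular. A column uses at most $k$ blocks. So (4) and the induction hypothesis show that all but $\mathcal O(L)$ tiles on level $j$ are clean.

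By the claim, each clean tile has at least $4q$ heavy columns. These columns are $j$-regular, and different clean tiles on level $j$ have disjoint sets of them. The total number of columns is $4q$ times the number of tiles on the level. Hence all but $\mathcal O(L)$ columns are $j$-regular, which completes the induction.

The same count shows that all but $\mathcal O(L)$ tiles are clean and have exactly $4q$ heavy columns. Call these tiles *good*. The claim gives each of them a placement $\widehat Y_\beta$. Placements on the same level use disjoint columns.

Let $\beta\ne\beta'$ be good. Since $I-YY^\top\succeq0$, we have $\|Y_\beta Y_{\beta'}^\top\|\le\sqrt{\lambda_\beta\lambda_{\beta'}}\le\eta$. So $\|\widehat Y_\beta\widehat Y_{\beta'}^\top\|\le3\eta$, and the choice of $\eta$ gives

$$
\widehat Y_\beta\widehat Y_{\beta'}^\top=0.\tag{5}
$$

**Step 6: proof of (ii).** The $q$ columns on which a good tile of level $1$ places corner $i$, in their given order, form an *$i$-bundle*. After negating columns of $X$, we may assume that all signs in these placements are positive.

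Take a good tile on a level $j>1$, one of its corners $i'$, and an $i$-bundle. Let $\Pi_{a'a}$ be the sign with which the tile places its column $(i',a')$ on the $a$-th column of the bundle, or $0$ if it does not place it there.

Choose $x\in H_1$ and $x'\in H_j$. By (5), the placed copies of $e_{i,x}$ and $e_{i',x'}$ are orthogonal, so $u_{i',x'}^\top\Pi u_{i,x}=0$. By (A), either $\Pi=0$, or $i=i'$ and $\Pi=\pm I$. Thus each corner $i'$ either avoids all bundles or fills one $i'$-bundle, in order and with a single sign.

Call a good tile *seated* if all four of its corners fill bundles. Only $\mathcal O(L)$ columns lie outside the bundles, so all but $\mathcal O(L)$ tiles are seated.

Give each seated tile the option of its placement. At each corner, put it in the junction of the level-$1$ tile that owns its bundle. This assignment is injective on each level, so it extends to an assembly. By (3) and (5), no two seated tiles clash. Every tile meets at most $4\ell$ others. Hence there are $\mathcal O(L)$ clashing pairs. ∎

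#### B.4.3 Proof of Proposition 3

We use the following result.

**Theorem (Bowen, Chapman, Lubotzky and Vidick; Bowen, Chapman and Vidick).** *From a Turing machine $\mathcal M$ one can compute a finite set $W$ of words in a finitely generated free group, and a family $\mathcal D$ of subsets of $W$, with the following property. In an action of the free group on a finite nonempty set, say that a point $v$ passes if $\{w\in W:wv=v\}\in\mathcal D$.*

- *If $\mathcal M$ halts, then there is an action in which every point passes.*
- *If $\mathcal M$ does not halt, then there is $c>0$ such that, in every action, at least a fraction $c$ of the points fail.*

This combines Theorems 7.3 and 7.4 of Bowen, Chapman, Lubotzky and Vidick (2024), the second of which is proved by Bowen, Chapman and Vidick (2025). Their test draws one of finitely many challenges at random. We take the conjunction of the challenges that have positive probability, which preserves both statements.

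**Step 1: constraints with three unknowns.** Our unknowns are permutations of a finite set $V$ and *bits*, that is, functions $V\to\{0,1\}$. The identity $\mathrm{id}$ may replace any permutation. We use four kinds of constraints at a point $v$:

- (C1) a clause in at most three bits, evaluated at $v$;
- (C2) $\omega'(v)=\omega(\varphi v)$;
- (C3) $\psi\varphi v=\chi v$;
- (C4) $\omega(v)=1\Rightarrow\varphi v=v$.

Start with one permutation for each generator. Use (C3) to define their inverses and, letter by letter, a permutation $\varphi_w$ for each $w\in W$.

For each $w$, add a bit $\omega_w$ and require $\omega_w(v)=1\Rightarrow\varphi_wv=v$. Add two bits that give $v$ a color, and use (C2) to copy the color of $\varphi_wv$ into two further bits at $v$. Require the two colors to differ when $\omega_w(v)=0$. Finally, require $\{w:\omega_w(v)=1\}\in\mathcal D$. With auxiliary bits, these Boolean conditions become constraints (C1).

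An action in which every point passes extends to a solution, because every cycle of length at least two has a proper $3$-coloring. Conversely, the constraints force $\omega_w(v)$ to indicate whether $wv=v$, and hence force $v$ to pass.

This deduction uses the constraints only at the images of $v$ under a fixed finite list of words in the permutations and their inverses. Each word acts bijectively. So if the constraints fail at $m$ points, then $\mathcal O(m)$ points fail the test. Here and below, constants may depend on $\mathcal M$.

**Step 2: a bounded number of unknowns.** After padding, list the unknowns as permutations $\varphi_x$ and bits $\omega_x$, for $x\in\mathbb Z_T$. Call the elements of $\mathbb Z_T^3$ *sites*. The new system has $n$ points over each site, and its constraints depend on the site.

Its unknowns are permutations $\tau_\nu,\alpha_\nu$ and bits $\pi_\nu$, for $\nu\in[3]$. Every permutation must shift sites by a prescribed vector: the $\nu$-th unit vector for $\tau_\nu$, and zero for $\alpha_\nu$. The constraints are as follows.

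- At all sites and for $\mu\ne\nu$, require $\tau_\mu\tau_\nu=\tau_\nu\tau_\mu$, $\ \tau_\mu\alpha_\nu=\alpha_\nu\tau_\mu$ and $\pi_\nu=\pi_\nu\circ\tau_\mu$.
- At the sites $(x,x,x)$, require $\alpha_1=\alpha_2=\alpha_3$ and $\pi_1=\pi_2=\pi_3$.
- Suppose that the unknowns of an old constraint have indices $x_1,x_2,x_3$, padded arbitrarily if there are fewer than three. Impose it at the site $(x_1,x_2,x_3)$, with its $\nu$-th unknown replaced by $\alpha_\nu$ or $\pi_\nu$.

Each of the nine commutation relations becomes two constraints (C3), once we add a permutation for the product, with the summed shift. Thus the system has three bits and a set $\Sigma$ of $16$ permutation symbols, including $\mathrm{id}$.

An old solution on $V$ gives a new solution on $\mathbb Z_T^3\times V$. Let $\tau_\nu$ change only the site, and let $\alpha_\nu$ and $\pi_\nu$ over the site $u$ be $\varphi_{u_\nu}$ and $\omega_{u_\nu}$.

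Conversely, take a new solution. For $u\in\{0,\dots,T-1\}^3$, identify the points over $0$ with the points over $u$ through $\tau_1^{u_1}\tau_2^{u_2}\tau_3^{u_3}$. Since the $\tau_\mu$ commute, each step of $\tau_\mu$ that does not wrap around becomes the identity. So the restrictions of $\alpha_\nu$ and $\pi_\nu$ to the site $u$ depend only on $\nu$ and $u_\nu$. The constraints at the sites $(x,x,x)$ remove the dependence on $\nu$.

Hence the restrictions of $\alpha_1$ and $\pi_1$ to the sites $(x,x,x)$ satisfy all the old constraints. As in Step 1, this deduction uses only a fixed finite list of words. Violations at $m$ new points therefore cause violations at $\mathcal O(m)$ old points.

**Step 3: the puzzle.** The levels are the $256$ pairs $(\varphi,\psi)\in\Sigma^2$. Each level has one tile for every site $u$. Corners $1,2,3$ of this tile are meant to represent $(v,\varphi v,\psi\varphi v)$ for a point $v$ over $u$. Corner $4$ has the same label everywhere.

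A label consists of a site and a vector of three bits, encoded as a positive integer. The sites at corners $1,2,3$ are determined by $u$ and the prescribed shifts. The options are all choices of the three bit vectors such that:

- the first vector satisfies the constraints (C1) at $u$;
- the first two vectors satisfy the constraints (C2) at $u$ that involve $\varphi$;
- on level $(\mathrm{id},\mathrm{id})$, the three vectors are equal.

There are at most $512$ options, and we repeat some to get exactly $512$. If a tile has no option, we give it one with a label used by no other tile. In that case the system has no solution, so $\mathcal M$ does not halt. Also $\operatorname{def}(n\mathcal P)\ge n$, as required. Assume from now on that this does not happen.

The options make the following demands. A demand that refers to the tile's own level is omitted.

| Level | Demand | When it is made |
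|---|---|---|
| $(\varphi,\psi)$ | $((\varphi,\mathrm{id}),\{1,2\})$ and $((\mathrm{id},\psi),\{2,3\})$ | always |
| $(\varphi,\mathrm{id})$ | $((\mathrm{id},\varphi),\{1,3\})$ | always |
| $(\varphi,\psi)$ | $((\chi,\mathrm{id}),\{1,3\})$ | $\psi\varphi v=\chi v$ is imposed at $u$ |
| $(\varphi,\mathrm{id})$ | $((\mathrm{id},\mathrm{id}),\{1,3\})$ | $\omega(v)=1\Rightarrow\varphi v=v$ is imposed at $u$, and $\omega=1$ in the first label |

Take a solution with $n$ points per site. Index the tiles on each level, and the junctions at each corner, by the points. Put the tile $v$ of level $(\varphi,\psi)$ in the junctions $v,\varphi v,\psi\varphi v,v$, and read its option from the bits of these points. This is an assembly of $n\mathcal P$ without clashes, which proves (i).

Conversely, take an assembly of $n\mathcal P$ with $m$ clashing pairs. Let the points be the tiles on level $(\mathrm{id},\mathrm{id})$, with the sites and bits given by their labels. Name each junction by the point it contains. Every tile then defines a triple $(v_1,v_2,v_3)$ of points. On each level, each coordinate of these triples runs through all points exactly once.

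Define the permutation $\varphi$ by $v_1\mapsto v_2$ on level $(\varphi,\mathrm{id})$. The following statements hold with $\mathcal O(m)$ exceptions.

1. By the first row of the table, the triples on level $(\varphi,\mathrm{id})$ are $(v,\varphi v,\varphi v)$.
2. By the first two rows, the triples on level $(\mathrm{id},\psi)$ are $(v,v,\psi v)$.
3. By the first row again, the triples on level $(\varphi,\psi)$ are $(v,\varphi v,\psi\varphi v)$.
4. The last two rows give (C3) and (C4).
5. Agreement of labels gives (C1), (C2) and the prescribed shifts.

All sites carry $n$ points. So we can change each permutation at $\mathcal O(m)$ points to make its shift exact. The system of Step 2 is then violated at $\mathcal O(m)$ points.

By Steps 2 and 1, we obtain an action on $n$ points of which $\mathcal O(m)$ fail the test. If $\mathcal M$ does not halt, at least $cn$ points fail. Hence $m=\Omega(n)$, which proves (ii). ∎
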